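# Multiple Benefit Thresholds in Social Networks: A Tight Trade-Off between Samples and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks for a cheapest seed set for each of $k$ benefit targets under the Independent Cascade model. The ESSM algorithm of Pham, Nguyen, Co and Snášel works from benefit samples, and its sample size contains a term of order $\epsilon^{-2}s\ln(n/s)$ for seed sets of $s$ nodes. We determine, up to an absolute constant, how many samples are needed to reach a $1-\epsilon$ fraction of every target at $\beta$ times the optimal cost. The result concerns algorithms that see the edges only through samples and know a bound $s$ on the size of the optimal sets. It allows arbitrary costs and benefits. It assumes $n\ge1024\beta s$, small error parameters, and a smallest target of at most half the total benefit. For $\beta\ge2$, the term above becomes $s\ln(n/s)/(\epsilon\ln\beta)$. For every $\beta<2$, a term $\epsilon^{-2}\ln n$ is unavoidable. The optimal sample size does not depend on $k$. It is attained in polynomial time once $\beta$ exceeds a constant multiple of $\ln(1/\epsilon)$, and by enumeration for smaller $\beta$.

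**Keywords:** social network; viral marketing; benefit sampling; sample complexity; lower bound

**MSC:** 68W25; 68Q17; 68Q32

## 1. Introduction

A company planning a viral marketing campaign may want to know the price of several levels of success before it commits to one. Pham et al. [1] modelled this as the MBT problem. Every user has a seeding cost and a benefit, and for thresholds $T_1\le\dots\le T_k$ one seeks cheapest seed sets whose expected benefits reach them. Their algorithm, ESSM, estimates benefits from random reverse reachable sets called benefit samples. If $\Gamma$ is the total benefit and $\delta$ the failure probability, ESSM returns a set $S_i$ only after drawing at least
$$\frac{2\Gamma}{\epsilon^2T_i}\ln\left(\binom{n}{|S_i|}\Big/\delta\right)$$
samples [1, Equation (12)].

That many samples suffice to test every set of this size against the threshold. An approximation algorithm should need fewer, because it may spend more than the optimum. For instance, suppose two candidate sets have almost the same benefit. If they influence nearly the same users, few samples are needed to compare them. If they influence different users, their union beats both by a wide margin, and no comparison is needed.

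We determine how much can be saved in this way. Suppose that $T_1\ge\rho\Gamma$, that each threshold has an optimal set of at most $s$ nodes, and that the cost may exceed the optimum by a factor $\beta$. Throughout, we assume
$$\beta\ge1,\quad s\ge1,\quad n\ge1024\beta s,\quad 0<\rho\le\tfrac12,\quad 0<\epsilon\le\tfrac1{64},\quad 0<\delta\le\tfrac14. \tag{1}$$
Let $h$ be the largest integer in $\{0,\dots,s\}$ with $(\beta-1)h<1$. Thus $h=0$ exactly when $\beta\ge2$. With the convention $0\ln(n/0)=0$, put
$$\mathcal N=\frac1\rho\left(\frac{s\ln(n/s)}{\epsilon(\epsilon+\ln\beta)}+\frac{h\ln(n/h)+\ln(1/\delta)}{\epsilon^2}\right). \tag{2}$$

For algorithms that know $s$ and see the edges only through benefit samples, our contributions are as follows.

- **Upper bound (Theorem 1).** $O(\mathcal N)$ samples suffice for any number of thresholds at once. For $\beta\ge C_0\ln(1/\epsilon)$, where $C_0$ is an absolute constant, the algorithm runs in polynomial time.
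- **Lower bound (Theorem 2).** $\Omega(\mathcal N)$ samples are necessary, even with one threshold, adaptive stopping and unlimited computation.
- **A transition at ratio two.** For fixed $s,\rho,\delta$, the two theorems give $\Theta(\epsilon^{-2}\ln n)$ samples for every $\beta<2$, and $\Theta(\epsilon^{-1}\ln n+\epsilon^{-2})$ samples at $\beta=2$.

The sample size of ESSM thus has the form appropriate to $\beta=1$. At a ratio $\beta\ge2$, its term in $s$ can be reduced by a factor of order $\epsilon^{-1}\ln\beta$, and by no more. We also show that the cost guarantee stated for ESSM fails when there are many thresholds (Proposition 1).

**Organization.** Section 2 discusses earlier work. Section 3 gives the model, the algorithms and the lower bound. Section 4 returns to ESSM and to running time, and Section 5 concludes.

## 2. Related Works

**Influence Maximization.** Kempe et al. [2] posed seed selection as a submodular optimization problem. Borgs et al. [3] introduced reverse reachable sets, Tang et al. [4] refined their analysis, and Nguyen et al. [5] extended them to benefits. The analyses in [4,5] take a union bound over seed sets, which produces the term $\epsilon^{-2}\ln\binom ns$. Zhang [6] and Seddighin [7] recently obtained nearly or almost linear running times for every budget, using access to the graph. The lower bound in [3] concerns time in the adjacency list model. Sadeh et al. [8] study the number of full simulations, which is a different resource from ours.

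**Influence Threshold.** Goyal et al. [9] analysed the bicriteria greedy algorithm, and Kuhnle et al. [10] gave scalable versions. The closest works to ours are [1] and Han et al. [11]. Both handle general costs with reverse samples, and both estimate individual candidate sets to a relative error of order $\epsilon$. We know of no published sample bound for this problem that is tight in the cost ratio.

**Sources of the techniques.** In learning theory, a rate $\epsilon^{-2}$ can sometimes be improved to $\epsilon^{-1}$ by leaving the comparison class. Examples are Audibert's star algorithm [12] and learning with abstention [13], and the two-step rule in Lemma 4 is modelled on them. Algorithm 1 resembles the swap rules of streaming submodular maximization [14]. Algorithm 2 is a variant of Littlestone's Winnow [15], and a related entropy potential was used for set cover in [16]. We also use the rounding of Shmoys and Tardos [17], budget doubling [18], and chaining with brackets [19].

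## 3. Methodology

Table 1 lists the main symbols. The letter $C$ denotes a sufficiently large absolute constant, and all constants hidden in asymptotic notation are absolute.

**Table 1.** Symbols.

| Symbol | Meaning |
|---|---|
| $c(S)$, $\mathbb B(S)$ | Cost and expected benefit of $S$ |
| $S_i^*$, $t_i$ | An optimal set for $T_i$, and $T_i/\Gamma$ |
| $X(S)$ | Indicator that a sample meets $S$ |
| $P(S)$ | $\mathbb B(S)/\Gamma$ |
| $P(A\mid S)$ | The marginal gain $P(A\cup S)-P(S)$ |
| $\hat P$ | Empirical version of $P$ |
| $\eta$ | $\epsilon\rho$ |

### 3.1. Independent Cascade Model and Benefit Sampling

Let $G=(V,E)$ be a directed graph on $n$ nodes. Node $v$ has cost $c(v)>0$ and benefit $b(v)\ge0$, and $\Gamma=\sum_vb(v)$. Each edge $e$ is live independently with probability $p(e)\in[0,1]$. The benefit $\mathbb B(S)$ is the expected total benefit of the nodes reachable from $S$ along live edges.

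A *benefit sample* (BS) is generated by choosing a root $u$ with probability $b(u)/\Gamma$, drawing the live edges, and returning the set $R$ of nodes that reach $u$. Then $P(S)=\Pr[R\cap S\ne\emptyset]$ [5]. Likewise, $P(A\mid S)$ is the probability that $R$ meets $A$ and misses $S$.

We use Bernstein's inequality [20, Theorem 2.10]. For $N$ independent copies of a variable in $[-1,1]$ with second moment at most $v$, the empirical and true means differ by at most
$$\sqrt{2v\lambda/N}+\lambda/N \tag{3}$$
with probability at least $1-2e^{-\lambda}$. In particular, let an event have probability $x$ and empirical frequency $\hat x$. With the same confidence, for $0<\theta\le1/2$,
$$|\hat x-x|\le\theta x+\frac{\lambda}{\theta N}. \tag{4}$$

### 3.2. Problem Definition

**Definition 1.** An *$(n,s,\rho)$-instance* is a network on $n$ nodes with thresholds $T_1,\dots,T_k\in[\rho\Gamma,\Gamma]$. For each $i$, some cheapest set $S_i^*$ with $\mathbb B(S_i^*)\ge T_i$ is required to have at most $s$ nodes.

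**Definition 2.** A *sampling algorithm* receives $V,c,b$, the thresholds and the parameters in (1). It learns about the edges only by requesting independent BSs, and it may decide adaptively when to stop. It is *$(\epsilon,\beta,\delta)$-correct* if on every $(n,s,\rho)$-instance, with probability at least $1-\delta$, its outputs satisfy
$$\mathbb B(S_i)\ge(1-\epsilon)T_i\quad\text{and}\quad c(S_i)\le\beta c(S_i^*)\qquad\text{for all }i.$$
Its *sample complexity* is the supremum over these instances of the expected number of BSs requested.

### 3.3. Proposed Algorithms

Each algorithm first builds candidate sets and then tests them against the thresholds with fresh samples.

#### 3.3.1. Reduction to a Narrow Range of Thresholds

In the *narrow task* there are $k\le2/\epsilon$ thresholds, all with $t_i\in[\rho,2\rho]$, and any $\rho\le1$ is allowed. With probability at least $1-\delta$, the outputs must satisfy $P(S_i)\ge t_i-7\eta$ and $c(S_i)\le\beta c(S_i^*)$ for all $i$.

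**Lemma 1.** *If the narrow task can be solved with $O(\mathcal N)$ BSs, then there is an $(\epsilon,\beta,\delta)$-correct algorithm that uses $O(\mathcal N)$ BSs.*

**Proof.** For each $j\ge0$, treat the thresholds in $[2^j\rho,2^{j+1}\rho)$ separately, with parameters $\rho_j=2^j\rho$, $\epsilon'=\epsilon/8$ and $\delta_j=2^{-j-1}\delta$. Cut this range into at most $2/\epsilon'$ intervals of length at most $\epsilon'\rho_j$. Keep the smallest threshold in each interval, and use its answer for the whole interval.

The optimal cost is monotone in the threshold, so the cost guarantee is preserved. The shortfall is at most $8\epsilon'\rho_j\le\epsilon t_i$. The failure probabilities sum to at most $\delta$, and the sample sizes sum to $\sum_j2^{-j}(j+1)O(\mathcal N)=O(\mathcal N)$. □

#### 3.3.2. Testing All Thresholds Together

A union bound over the candidates would be too expensive when $\beta\ge2$. We arrange instead that consecutive candidates differ only in proportion to the progress they make.

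**Definition 3.** A sequence $W_0=\emptyset,W_1,\dots,W_K$ of seed sets is *steady* if
$$\Pr[X(W_i)\ne X(W_{i-1})]\le7\big(P(W_i)-P(W_{i-1})\big)\qquad\text{for all }i\ge1.$$

Along a steady sequence, $P$ is nondecreasing. Every increasing chain of sets is steady.

**Lemma 2.** *Fix a steady sequence and draw $N\ge C\ln(1/\delta)/(\rho\epsilon^2)$ BSs. With probability at least $1-\delta$, the following holds for all $t\in[\rho,2\rho]$ and all $j$ with $P(W_j)\ge t-5\eta$. The first index $i$ with $\hat P(W_i)\ge t-6\eta$ exists, is at most $j$, and satisfies $P(W_i)\ge t-7\eta$.*

**Proof.** It suffices to prove two claims:

- (a) $|\hat P(W_i)-P(W_i)|\le\eta$ whenever $P(W_i)<4\rho$.
- (b) The first set with $P(W_i)\ge4\rho$, if there is one, has $\hat P(W_i)\ge2\rho$.

By (4) with $\theta=1/4$, claim (b) fails with probability at most $\delta/2$.

For (a), put $D=\lceil\log_2(112/\epsilon)\rceil$. For $d=0,\dots,D$, split $[0,4\rho)$ into $2^d$ equal half-open intervals. A *cell of level $d$* is the set of indices $i$ for which $P(W_i)$ lies in a given interval, provided this set is nonempty. Each cell $Q$ consists of consecutive indices. Let $W_Q$ be its first set, and let $E_Q$ be the event that $X(W_i)$ is not constant on $Q$. Summing the inequality in Definition 3 gives
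$$\Pr[E_Q]\le28\rho\,2^{-d}.$$
At level $D$ this is at most $\eta/4$.

For a cell $Q$ of level $d\ge1$ with parent $Q'$, the variable $X(W_Q)-X(W_{Q'})$ has second moment at most $56\rho2^{-d}$. Apply (3) with $\lambda_d=2d+\ln(8/\delta)$ to all these variables, and to the indicators of $E_Q$ at level $D$. The total failure probability is at most $\sum_{d\ge1}4\cdot2^de^{-\lambda_d}\le\delta/2$. Outside this event, each error at level $d$ is at most
$$e_d=\sqrt{112\rho2^{-d}\lambda_d/N}+\lambda_d/N.$$
Since $D^2=O(1/\epsilon)$,
$$\sum_{d=1}^De_d=O\left(\sqrt{\frac{\rho\ln(1/\delta)}N}+\frac{D^2\ln(1/\delta)}N\right)\le\frac\eta4.$$

Let $Q$ be the level-$D$ cell containing $i$. Telescoping from $W_0=\emptyset$ gives $|\hat P(W_Q)-P(W_Q)|\le\eta/4$. The variables $X(W_i)$ and $X(W_Q)$ differ only on $E_Q$. That event has probability at most $\eta/4$ and empirical frequency at most $\eta/2$, which proves (a). □

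#### 3.3.3. The Exchange Algorithm

Algorithm 1 scans a list of sets and holds two of them at a time. It makes an exchange when the estimated gain exceeds the estimated loss by a constant factor. Coarse estimates therefore suffice.

**Algorithm 1: Exchange.**

**Input:** Sets $A_1,\dots,A_K$; $N$ BSs independent of the list; $\delta$.

1. Set $Y=Z=W_0=\emptyset$.
2. For $i=1,\dots,K$:
   - Put $\sigma_i=80\ln(2i/\delta)/N$.
   - Name $Y,Z$ so that $\hat P(Z\mid A_i\cup Y)\le\hat P(Y\mid A_i\cup Z)$.
   - If $\hat P(A_i\mid Y\cup Z)\ge\frac32\hat P(Z\mid A_i\cup Y)+3\sigma_i$, replace $Z$ by $A_i$.
   - Set $W_i=Y\cup Z$.
3. Return $W_0,\dots,W_K$.

**Lemma 3.** *Each $W_i$ is a union of at most two of $A_1,\dots,A_i$. With probability at least $1-\delta$, the sequence is steady and $P(W_i)\ge P(A_i)-6\sigma_i$ for all $i$.*

**Proof.** The first assertion is immediate. At step $i$ there are at most $i^2$ possible ordered pairs $(Y,Z)$, so at most $2i^2$ events may be consulted. Apply (4) to each with $\theta=1/20$ and $\lambda=4\ln(2i/\delta)$. Except with probability $\sum_i4i^2(\delta/2i)^4\le\delta$, every estimate at every step $i$ satisfies $|\hat x-x|\le x/20+\sigma_i$.

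Fix a step, and put $g=P(A_i\mid W_{i-1})$.

Suppose an exchange occurs, and let $\ell'=P(Z\mid A_i\cup Y)$ before the exchange. The test gives
$$1.05g+\sigma_i\ge1.5(0.95\ell'-\sigma_i)+3\sigma_i,$$
so $g\ge\frac43\ell'$. The indicator $X$ changes with probability $g+\ell'$, while $P$ increases by $g-\ell'$. Steadiness at this step follows from $g+\ell'\le7(g-\ell')$. Moreover, $W_i\supseteq A_i$.

Suppose no exchange occurs, and let $\ell=P(W_{i-1}\mid A_i)$. The events defining $P(Z\mid A_i\cup Y)$ and $P(Y\mid A_i\cup Z)$ are disjoint, and both lie in the event defining $\ell$. One of them has probability at most $\ell/2$. Hence
$$0.95g-\sigma_i\le1.5(1.05\ell/2+\sigma_i)+3\sigma_i.$$
It follows that $P(A_i)-P(W_i)=g-\ell\le6\sigma_i$. □

#### 3.3.4. Cost Ratios below Two

When $\beta<2$, only part of a second solution is affordable. Expensive nodes cannot be split, so we enumerate them. This is the source of the term in $h$.

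**Lemma 4.** *For $1\le\beta<2$, the narrow task can be solved with $O(\mathcal N)$ BSs.*

**Proof.** Suppose that a family $\mathcal F$ contains, for each $i$, a set with cost at most $\beta c(S_i^*)$ and $P\ge t_i-5\eta$. Draw $\lceil8\ln(4|\mathcal F|/\delta)/(\rho\epsilon^2)\rceil$ fresh BSs. By (4), with probability at least $1-\delta/2$, every member of $\mathcal F$ satisfies $|\hat P-P|\le\epsilon P/4+\eta/2$. The cheapest member with $\hat P\ge t_i-6\eta$ is then a valid answer.

Put $\gamma=\beta-1$. If $\gamma\le\epsilon$ or $h=s$, let $\mathcal F$ consist of all sets of at most $s$ nodes. There are at most $(en/s)^s$ of them, and the sample size is $O(\mathcal N)$.

Otherwise $\gamma>\epsilon$ and $1\le h<s$, so $1/\gamma\le h+1\le2h$. Consider the $O(n^3)$ budgets
$$B=c(v)(1+\gamma/4)^j\le2nc(v),\qquad v\in V,\ j=0,1,\dots$$
Draw $N$ BSs. For each budget $B$ and each set $H$ with $|H|\le\min\{s,4h\}$ and $c(H)\le B$, do the following.

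1. Choose $A\supseteq H$ to maximize $\hat P(A)$ subject to $|A|\le s$ and $c(A)\le B$.
2. Choose $A'$ to maximize $\hat P(A'\mid A)$ subject to $|A'|\le s$ and $c(A')\le\gamma B/2$.
3. Add $A\cup A'$ to $\mathcal F$.

Then $\ln|\mathcal F|=O(h\ln(n/h))$, so the final selection uses $O(\mathcal N)$ BSs. Take
$$N=\left\lceil\frac{40\,(2s\ln(en/s)+\ln(4/\delta))}{\gamma\eta}\right\rceil=O(\mathcal N).$$
By (4), with probability at least $1-\delta/2$, every marginal $x=P(S\mid S')$ with $|S|,|S'|\le s$ satisfies
$$|\hat x-x|\le\gamma x/40+\eta. \tag{5}$$

Fix $O=S_i^*$. Some budget satisfies $c(O)\le B\le(1+\gamma/4)c(O)$. Let $H$ consist of the nodes of $O$ that cost more than $\gamma B/2$. There are fewer than $2/\gamma\le4h$ of them. The candidate for this pair $(B,H)$ costs at most $(1+\gamma/2)B\le\beta c(O)$.

Put $g=P(O\mid A)$ and $\ell=P(A\mid O)$. The choice of $A$ gives $\hat g\le\hat\ell$. If $g>\ell$, then (5) yields
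$$P(O)-P(A)=g-\ell\le\gamma g/20+2\eta,$$
and this inequality is trivial otherwise.

Split $O\setminus H$ into parts of cost at most $\gamma B/2$, merging parts as long as possible. All parts but at most one cost more than $\gamma B/4$, so there are at most $5/\gamma$ parts. Since $H\subseteq A$, some part has marginal gain at least $\gamma g/5$ over $A$. (If $O=H$, then $g=0$ and the empty set serves.) Two applications of (5) give
$$P(A'\mid A)\ge\gamma g/10-2\eta.$$
Therefore $P(A\cup A')\ge P(O)-4\eta$, as required. □

#### 3.3.5. Large Cost Ratios

To gain the factor $\ln\beta$ we use multiplicative updates with large steps. Fix a budget $B$ and an integer $L\ge100$. Algorithm 2 keeps weights on *items*, which are seed sets $I$ with prices $\pi_I$. It has two versions.

- **Set version.** The items are all sets with at most $s$ nodes and cost at most $B$. Put $\pi_I=1$, $r=1$ and $M=(en/s)^s$.
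- **Node version.** The items are the singletons of cost at most $B$. Put $\pi_{\{v\}}=c(v)/B$, $r=s$ and $M=n$.

In both versions there are at most $M$ items. Any set $O$ with $|O|\le s$ and $c(O)\le B$ is a union of at most $r$ items of total price at most one.

**Algorithm 2: Reweighting.**

**Input:** BSs $R_1,\dots,R_N$; $B$; $L$.

1. Set $y_I=1/(M(\pi_I+1/r))$ for every item.
2. For $j=1,\dots,N$:
   - Record $y^j=y$, and define $q_j(R)=\min\{1,\sum_{I\cap R\ne\emptyset}y_I^j\}$.
   - Multiply the weight of every item that meets $R_j$ by $(L+1)/(Lq_j(R_j)+1)$.
   - If $\sum_I\pi_Iy_I>1$, multiply each $y_I$ by $e^{-\nu\pi_I}$, with $\nu\ge0$ chosen to bring this sum to one.
3. Return the following distribution $\mathcal D_B$: choose $j$ uniformly and round $y^j$ as described below.

**Rounding.** In the set version the weights sum to at most one. Make $L$ independent draws, each choosing $I$ with probability $y_I^j$ and nothing with the remaining probability, and take the union. It costs at most $LB$ and meets $R$ with probability $1-(1-q_j(R))^L$.

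In the node version, place consecutive intervals of lengths $y_v^j$ on $[0,\infty)$, in nonincreasing order of cost. Choose an independent uniform point in each window $[a,a+1)$, $a=0,1,\dots$, and take the nodes whose intervals are hit. The first window contributes cost at most $B$. Each later window contributes at most the average cost over the preceding one. The total is at most $B+\sum_vc(v)y_v^j\le3B$, and this remains true if $\sum_I\pi_Iy_I^j$ is as large as two. By independence, the chosen nodes miss $R$ with probability at most $e^{-q_j(R)}$. Take the union of $2L$ independent repetitions.

We have $e^{-2q}\le1-q$ for $0\le q\le1/2$, and $e^{-2Lq}\le e^{-L}$ for $q\ge1/2$. So in both versions the rounded set $A$ satisfies
$$c(A)\le6LB,\qquad\Pr[A\cap R\ne\emptyset]\ge(1-\zeta)\big(1-(1-q_j(R))^L\big), \tag{6}$$
where $\zeta=0$ in the set version and $\zeta=e^{-L}$ in the node version.

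**Lemma 5.** *Fix a nonempty set $O$ with $|O|\le s$ and $c(O)\le B$. With probability at least $1-\delta$,*
$$\mathbb E_{A\sim\mathcal D_B}P(A)\ge(1-\zeta)\left(P(O)-\frac{12s\ln(en/s)}{N\ln L}-\frac{2\ln(1/\delta)}N\right).$$

**Proof.** Write $O$ as the union of a collection $\mathcal O$ of $r'\le r$ items of total price at most one. Define
$$\Phi(y)=\sum_Iy_I-\sum_{I\in\mathcal O}(1+\ln y_I)\ge0.$$
The initial weights sum to at most $r$. By Jensen's inequality,
$$\Phi(y^1)\le r+r'\ln(2M/r')\le r+r\ln(eM/r)\le3s\ln(en/s).$$
The rescaling step does not increase $\Phi$. Indeed, the derivative of $\Phi$ in $\nu$ is $\sum_{I\in\mathcal O}\pi_I-\sum_I\pi_Iy_I$, which is nonpositive while the second sum is at least one.

Now consider the multiplication at step $j$. Put $q=q_j(R_j)$, $\phi=(L+1)/(Lq+1)$ and $a_j=(1-q)^L$. Let $X_j$ indicate that $R_j$ meets $O$. Then $\Phi$ increases by at most $(\phi-1)q-X_j\ln\phi$. This includes the case $q=1$, in which $\phi=1$.

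If $X_j=0$, the increase is at most
$$(\phi-1)q\le\frac{Lq}{1+Lq}\le1-a_j.$$

If $X_j=1$, put $u=1-1/\phi=L(1-q)/(L+1)$. Since $\phi q\le1$, we have $(\phi-1)q\le u$. So $\Phi$ decreases by at least
$$\ln\phi-u=\sum_{d\ge2}\frac{u^d}d\ge a_j\sum_{d=2}^L\frac1d\left(1-\frac d{L+1}\right)\ge\kappa a_j,$$
where $\kappa=\sum_{d=1}^L1/d-2$. For $L\ge100$ we have $\kappa\ge\max\{3,\frac12\ln L\}$.

Put $U_j=X_ja_j$ and $U_j'=(1-X_j)(1-a_j)$. Summing the changes of $\Phi$ gives
$$\sum_j(U_j-U_j'/3)\le\Phi(y^1)/\kappa. \tag{7}$$
Both variables lie in $[0,1]$, and at most one of them is nonzero. By convexity,
$$e^{-U_j+U_j'/3}\le1-(U_j-U_j')/2.$$
Let $D_j$ be the conditional mean of $U_j-U_j'$ given the earlier samples. The last inequality shows that $\exp\sum_j(D_j/2-U_j+U_j'/3)$ has expectation at most one. By Markov's inequality and (7), with probability at least $1-\delta$,
$$\sum_jD_j\le2\Phi(y^1)/\kappa+2\ln(1/\delta).$$
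Finally, $U_j-U_j'=X_j-(1-a_j)$, so $D_j=P(O)-\mathbb E_R[1-(1-q_j(R))^L]$. Average over $j$ and apply (6). □

Algorithm 1 converts this guarantee in expectation into a single good set.

**Lemma 6.** *Suppose $\mathbb E_{A\sim\mathcal D}P(A)\ge\mu\ge0$. Run Algorithm 1 on $K=\lceil18\eta^{-2}\ln(1/\delta)\rceil$ independent draws from $\mathcal D$, with $N\ge C\ln(1/\delta)/\eta$ fresh BSs. Then $P(W_K)\ge\mu-2\eta$ with probability at least $1-2\delta$.*

**Proof.** For $j\ge1$, let $F_j$ be the event $P(A)\ge\mu+(j-2)\eta$. Pointwise, $P(A)\le\mu-\eta+\eta\sum_j\mathbf 1_{F_j}$. Hence $\sum_j\Pr[F_j]\ge1$, and some $j$ has $\Pr[F_j]\ge1/(2j^2)$. Since $P\le1$, this $j$ is at most $3/\eta$.

With probability at least $1-\delta$, some draw $A_i$ with $i\le\lceil2j^2\ln(1/\delta)\rceil\le K$ satisfies $F_j$. For this index, $6\sigma_i=O(j\ln(1/\delta)/N)\le j\eta$. On the event of Lemma 3,
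$$P(W_K)\ge P(W_i)\ge P(A_i)-j\eta\ge\mu-2\eta.\qquad\square$$

#### 3.3.6. The Upper Bound

**Theorem 1.** *Under (1), there is an $(\epsilon,\beta,\delta)$-correct sampling algorithm that always uses $O(\mathcal N)$ BSs, for any number of thresholds. There is an absolute constant $C_0$ such that, for $\beta\ge C_0\ln(1/\epsilon)$, its number of real-arithmetic operations is polynomial in $n$, $k$, $\mathcal N$ and $\log(c_{\max}/c_{\min})$.*

**Proof.** By Lemma 1 it suffices to solve the narrow task. Lemma 4 covers $\beta<2$.

*Case $2\le\beta<4800$.* List all sets of at most $s$ nodes in nondecreasing order of cost. Run Algorithm 1 with confidence parameter $\delta/2$ and $O((s\ln(en/s)+\ln(1/\delta))/\eta)$ BSs, so that $6\sigma_j\le\eta$ for all $j$. Assume the event of Lemma 3. If $S_i^*=A_j$, then $P(W_j)\ge t_i-\eta$, and each of $W_0,\dots,W_j$ costs at most $2c(S_i^*)$. Lemma 2, with fresh samples and confidence parameter $\delta/2$, supplies all the answers.

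*Case $\beta\ge4800$.* Put $L=\lfloor\beta/48\rfloor$ and $\delta'=\delta/(6k)$. Use the node version if $L\ge\ln(1/\epsilon)$, and the set version otherwise. In either case $\zeta\le\epsilon$. Draw two independent batches of sizes
$$\left\lceil\frac C\eta\left(\frac{s\ln(en/s)}{\ln L}+\ln\frac1{\delta'}\right)\right\rceil\quad\text{and}\quad\left\lceil\frac C\eta\ln\frac1{\delta'}\right\rceil.$$
Both sizes are $O(\mathcal N)$, because $k\le2/\epsilon$.

For each power of two $B\in[c_{\min},2c(V)]$, build $\mathcal D_B$ from the first batch. Apply the procedure of Lemma 6 with the second batch and confidence parameter $\delta'$, and call its last set $Z_B$. The same two batches serve all budgets. We always have $c(Z_B)\le12LB$. The sets $\bar Z_B=\bigcup_{B'\le B}Z_{B'}$ therefore form a chain with $c(\bar Z_B)\le24LB$.

Let $B_i$ be the least power of two that is at least $c(S_i^*)$. Apply Lemmas 5 and 6 only to the $k$ pairs $(S_i^*,B_i)$. With probability at least $1-3k\delta'=1-\delta/2$, for every $i$ the mean of $P$ under $\mathcal D_{B_i}$ is at least $(1-\epsilon)(t_i-\eta)\ge t_i-3\eta$, and $P(\bar Z_{B_i})\ge t_i-5\eta$. Lemma 2, applied to the chain with fresh samples and confidence parameter $\delta/2$, returns valid sets of cost at most $24LB_i\le\beta c(S_i^*)$.

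For a suitable $C_0$, the condition $\beta\ge C_0\ln(1/\epsilon)$ ensures that the node version is used, also after Lemma 1 replaces $\epsilon$ by $\epsilon/8$. That version has at most $n$ items, and $L\le n$. Its analysis only needs the rescaled sum $\sum_I\pi_Iy_I$ to lie in $[1,2]$. The logarithm of this sum is 1-Lipschitz in $\nu$, so bisection on $[0,\ln(2L+2)/\min_I\pi_I]$ finds a suitable $\nu$. The numbers of budgets, bisection steps and draws are all polynomial in the stated parameters. □

### 3.4. The Lower Bound

#### 3.4.1. Block Networks

Fix $1\le r\le s$, $0<w\le\rho$ and $0<p<p'\le1$. Put $m=\lfloor(n-2)/r\rfloor-1$. By (1), $m\ge n/(2r)\ge512\beta$. The network has the following parts.

- There are $r$ blocks. Each has $m$ *sources* of cost one and benefit zero, and one *target* of benefit $w/r$.
- Each source has an edge to its own target with probability $p$. The exception is one *special* source per block, whose edge has probability $p'$. The special sources are chosen uniformly and independently.
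- A *base* node of benefit $\rho-wp'$ receives an edge of probability one from every source.
- The remaining nodes are isolated, and one of them carries the benefit needed to make $\Gamma=1$.

Every node other than a source costs $\beta r+1$. There is one threshold, $T=\rho$.

The $r$ special sources have benefit exactly $\rho$. Hence an optimal set costs at most $r$, and the network is an $(n,s,\rho)$-instance. A valid output consists of at most $\lfloor\beta r\rfloor$ sources.

For $a\ge1$, call a block *$a$-solved* if the output contains its special source and at most $a$ of its sources in total. Put
$$\chi=\frac{p'^2}p+\frac{(1-p')^2}{1-p}>1.$$

**Lemma 7.** *Suppose that every valid output $a$-solves at least half the blocks. If an $(\epsilon,\beta,\delta)$-correct algorithm has sample complexity $\bar N$, then the integer $\tau=\lfloor64\bar Nw/r\rfloor$ satisfies $\chi^\tau>m/(64a)$.*

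**Proof.** Draw $\lfloor8\bar N\rfloor$ BSs in advance, and output $\emptyset$ if the algorithm does not finish with them. By Markov's inequality, the output is valid with probability at least $1-\delta-1/8\ge5/8$. The expected fraction of $a$-solved blocks is therefore at least $5/16$.

Fix a block, and let $J$ count the samples rooted at its target. Since $\mathbb EJ\le8\bar Nw/r$, we have $\Pr[J>\tau]\le1/8$. Condition on all roots, on the samples with other roots, and on the algorithm's coins. These are independent of the block's special source $z$.

Compare the true conditional law with a reference law. Under the reference law, $z$ is still uniform, but every source of the block enters each of the $J$ samples independently with probability $p$. The output is then independent of $z$, so the block is $a$-solved with probability at most $a/m$.

The likelihood ratio of the true law to the reference law involves only the $J$ indicators of $z$. Its second moment under the reference law is $\chi^J$. By Cauchy–Schwarz, the true conditional probability that the block is $a$-solved is at most $\sqrt{\chi^Ja/m}$.

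If $\chi^\tau\le m/(64a)$, every block is thus $a$-solved with probability at most $1/8+1/8<5/16$, a contradiction. □

#### 3.4.2. Number of Required Samples

**Theorem 2.** *Under (1), every $(\epsilon,\beta,\delta)$-correct sampling algorithm has sample complexity $\Omega(\mathcal N)$. This holds already for one threshold and for networks with two distinct costs.*

**Proof.** Let $\bar N$ be the sample complexity. It suffices to bound $\bar N$ below by a constant multiple of each of the three terms in (2).

**Step 1: little spare budget.** Let $r\le s$ be a positive integer with $x=(\lfloor\beta r\rfloor-r)/r\le1/64$. Use the block network with
$$\Delta=4(\epsilon+x)\le\tfrac18,\qquad p=\tfrac12,\qquad p'=\tfrac12+\Delta,\qquad w=4\epsilon\rho/\Delta\le\rho.$$
If $j$ sources of a block are chosen, its target becomes active with probability at most
$$\tfrac12+\tfrac38(j-1)+\Delta\cdot\mathbf 1[\text{the block is 1-solved}].$$
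This is clear for $j=0$, $j=1$ and $j\ge3$. For $j=2$ the probability is at most $3/4+\Delta/2\le7/8$.

Let $f$ be the fraction of blocks that a valid output $S$ 1-solves. Summing over the blocks gives
$$w\big(\Delta(1-f)-3x/8\big)\le\rho-P(S)\le\epsilon\rho=w\Delta/4.$$
Since $x\le\Delta/4$, it follows that $f\ge1/2$. Here $\chi=1+4\Delta^2$, so Lemma 7 with $a=1$ yields
$$\bar N\ge\frac{r\ln(m/64)}{256\,w\Delta^2}=\Omega\left(\frac{r\ln(n/r)}{\rho\,\epsilon(\epsilon+x)}\right). \tag{8}$$

If $h\ge1$, take $r=h$. Then $x=0$, and (8) gives the term $h\ln(n/h)/(\rho\epsilon^2)$.

If $\beta\le65/64$, take $r=s$. Then $x\le\beta-1\le2\ln\beta$, and (8) gives the first term of (2).

**Step 2: the first term for $\beta>65/64$.** Use the block network with
$$r=s,\qquad p=\frac1{512\beta},\qquad p'=1,\qquad w=4\epsilon\rho,$$
and put $a=8\beta$. A valid output $S$ has more than $a$ sources in at most one eighth of the blocks. Its non-special sources contribute benefit at most $\beta pw$. If it $a$-solves a fraction $f$ of the blocks, then
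$$w\left(1-f-\tfrac18-\tfrac1{512}\right)\le\rho-P(S)\le w/4,$$
so $f\ge1/2$.

Here $\chi=512\beta=64a$, and Lemma 7 gives $\chi^{\tau+1}>m$. Since $m\ge\chi$, we have $\tau\ge1$. Therefore $2\tau\ge\tau+1>\ln m/\ln\chi$, and
$$\bar N\ge\frac{s\ln m}{512\,\epsilon\rho\ln(512\beta)}=\Omega\left(\frac{s\ln(n/s)}{\rho\,\epsilon\ln\beta}\right).$$

**Step 3: the confidence term.** Take a node $v$ of cost one and benefit zero, a node $u$ of benefit $2\rho$, and isolated nodes of total benefit $1-2\rho$. All nodes except $v$ cost $\beta+1$, and the threshold is $\rho$. The only edge is $(v,u)$. Its probability is $1/2$ in the first instance and $1/2-\epsilon$ in the second. Both instances have an optimal set of one node.

In the first instance, $\{v\}$ is the only valid output. In the second it is invalid. The Kullback–Leibler divergence of one BS is $-\rho\ln(1-4\epsilon^2)\le5\rho\epsilon^2$.

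We apply the sequential change-of-measure inequality [21, Lemma 1]. It states that the expected sample count in the first instance, multiplied by the divergence per sample, is at least the binary divergence between the two probabilities of any output event. For the event that the output is $\{v\}$, this gives
$$5\rho\epsilon^2\bar N\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta.\qquad\square$$

## 4. Discussion

### 4.1. Reuse of Seed Sets in ESSM

Our algorithms either discard old seeds or accumulate them over doubling budgets. ESSM instead starts each threshold from the previous answer, and its cost can then grow with $k$.

We recall its rules [1, Algorithm 2]. Put
$$N(i,j)=\frac{(2+2\epsilon/3)\Gamma}{\epsilon^2(1-\epsilon)T_i}\ln\left(\binom nj\Big/\delta\right),\qquad\theta_i=(1-\epsilon)T_i-\epsilon.$$
ESSM first draws $N_0=\lceil N(1,1)\rceil$ BSs, where we read the threshold in its first line as $T_1$. In round $i$ it extends $S_{i-1}$ greedily, by gain in $\min\{\Gamma\hat P,\theta_i\}$ per unit cost, until it reaches $\theta_i$. It restarts only when $N(i,|S_i|)$ exceeds the number of samples. Theorem 1(a) of [1] states the cost ratio $1+\ln((1-\epsilon)T_i/\epsilon)$.

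**Proposition 1.** *For $\epsilon\le1/3$ and every $k$, there is an instance with $T_k=4k$ on which ESSM has $c(S_k)\ge\frac k2c(S_k^*)$ with probability at least $1-\delta$.*

**Proof.** Let $n=4k+1$ and $T_i=4i$. Take the path $v_n\to\dots\to v_1$ with unit probabilities and unit benefits. Put $c(v_j)=1+j\xi$, where $0<\xi\le1/n$. Then $c(S_k^*)\le c(v_n)\le2$. The estimated benefit of a set is that of its node of highest index.

Each node is the root of $N_0/n\ge3\ln(n/\delta)$ samples in expectation. By the Chernoff bound, with probability at least $1-\delta$ no count exceeds twice its mean. Each step up in index then adds at most two to the estimated benefit.

The estimates lie in a finite set that does not depend on $\xi$. For small enough $\xi$, the greedy rule therefore prefers every node that reaches $\theta_i$ to every node that does not. Among the former it takes the one of lowest index. The resulting estimate is less than $\theta_i+2<\theta_{i+1}$, so every round adds exactly one node. No restart occurs, because $N(i,i)\le N(1,1)$. Thus $c(S_k)\ge k$. □

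Edge probabilities slightly below one, as required in [1], change the probability of this outcome arbitrarily little. The proof in [1] treats every node of $S_i$ as a greedy choice of round $i$, which the inherited nodes are not.

### 4.2. Running Time

The range of $\beta$ in which Theorem 1 is efficient is best possible up to a constant factor, by a standard reduction. Fix $\epsilon$ and $\beta<\ln(1/\epsilon)$, and consider Set Cover on $u$ elements. Represent sets by unit-cost nodes, uncovered elements by expensive nodes of unit benefit, and membership by edges of probability one. Take the number of uncovered elements as the threshold and the number of sets as $s$. Add expensive isolated nodes so that (1) holds with $\rho=1/2$.

Each successful call to a correct algorithm leaves at most an $\epsilon$ fraction of the remaining elements uncovered. Repeating it gives approximation ratio $(\beta/\ln(1/\epsilon)+o(1))\ln u$. Approximating Set Cover within $(1-\alpha)\ln u$ is NP-hard for every fixed $\alpha>0$ [22]. A polynomial-time algorithm at such a ratio $\beta$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

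## 5. Conclusions and Future Work

Under (1), the number of benefit samples needed for MBT is $\Theta(\mathcal N)$, with $\mathcal N$ given by (2). Additional thresholds do not increase it. Doubling the allowed cost removes a factor $1/\epsilon$ from the terms that depend on $n$, and further spending helps only logarithmically.

We have not optimized the constants and make no claim about practical speed. Our algorithms take $s$ as an input, and it remains open how closely (2) can be matched without it. The lower bound concerns benefit samples only. It would be interesting to find the corresponding trade-off for algorithms that may choose the roots of their samples or inspect edges.
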